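# Sharp Domain Invariance of Slow Koopman Modes for Arbitrary Target Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we sharpen the invariance guarantee of Sad Saoud, Ngolè Mboula and Gouy-Pailler for the slow modes of a Koopman operator built from an entropic transport plan between Gaussian mixtures. Their bound on the within-class variance carries the factor $e^{2\Delta C/\varepsilon}$, where $\Delta C$ is the spread of the costs and $\varepsilon$ the regularization. Under the same hypotheses we obtain the optimal factor $1+e^{\Delta C/\varepsilon}$. Our main result concerns a source class made of $n$ samples from a regular $k$-dimensional distribution. It replaces the exponential by $O(1/\varepsilon)$, simultaneously for all targets of bounded diameter, after discarding a fraction $O\big((\varepsilon^{-(k+1)/2}\log n/n)^{2k/(k-1)}\big)$ of the samples. The factor is optimal, and the fraction is optimal up to logarithms. Finally, we show that when leakage and class overlap are small, the slow modes recover the class posteriors uniformly over the ambient space.

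## 1 Introduction

A classifier trained on one distribution is often deployed on another, for which no labels are available. Domain adaptation addresses this by looking for a representation that separates the classes and ignores the domain, and optimal transport (OT) is a standard source of the correspondences this requires [3]. The Domain Dynamics method [1] models both domains as Gaussian mixtures, couples their components by entropic OT, and lifts the plan to a random walk on $\mathbb R^d$. The representation consists of the slow eigenfunctions of this walk. The main theorem of [1] states that they are nearly constant on the high-density core of each class. However, its constant is exponential in $1/\varepsilon$, while the best reported accuracies occur for $\varepsilon$ between $10^{-4}$ and $10^{-2}$. Moreover, a variance bound does not control the representation at a given unseen point.

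**Contributions.** We improve this theorem in three ways.

First, we find the optimal constant under the original hypotheses (Proposition 1). It halves the exponent and removes the core volume and one leakage factor.

Second, we treat the setting of four of the five benchmarks in [1], where each sample is a mixture component. We prove a bound linear in $1/\varepsilon$ that requires no regularity of the target (Proposition 2). It holds on all but a vanishing fraction of the class once $n\gg\varepsilon^{-(k+1)/2}\log n$, and on the whole class once $n\gg\varepsilon^{-k}\log n$. Both thresholds, and the discarded fraction between them, are sharp up to logarithms (Proposition 4).

Third, we bound the slow modes at every point of $\mathbb R^d$ (Proposition 3). This yields an out-of-sample guarantee for a linear classifier built from source labels (Corollary 1).

**Notation.** We write $|A|$ for the volume of a set, $\|\cdot\|$ for the Euclidean norm, and $\mathbb B(x,r)$ for a closed ball. Densities are identified with their measures. The notation $a\lesssim b$ hides a constant that depends only on the parameters $(k,\Omega,\Lambda)$ of Definition 1, and "small enough" means smaller than such a constant. These constants never depend on $\varepsilon$, on the number of components, or on the target.

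## 2 Related Work

**Spectral Domain Adaptation.** Spectral embeddings of transport plans were used for adaptation in [2] and extended to Gaussian mixtures in [1]. Related constructions include entropic eigenmaps [4] and entropic transfer operators [5]. For other graphs, the leading eigenfunctions have been related to class structure in mean square [6] and to linear transfer between domains [7]. These analyses assume that each class is well connected in the graph, which is the property we have to prove.

**Optimal Transport.** Proposition 1 is an application of the classical Birkhoff–Hopf inequality [8, 9]. When one marginal has a regular density on a convex set, variance inequalities linear in $1/\varepsilon$ are due to Delalande [10] and to Chizat, Delalande and Vaškevičius [11]. Similar inequalities underlie the stability of Kantorovich potentials [12, 13]. For empirical marginals and Lipschitz costs, Stromme [14] and González-Sanz, Nutz and Stromme [15] obtain polynomial bounds through a random geometric graph of radius of order $\varepsilon$. This requires at least order $\varepsilon^{-k}$ samples. For samples that dense, a linear variance bound can also be obtained by perturbing [10, 11]. To our knowledge, no earlier result gives a polynomial bound for arbitrary targets below this sample size, or identifies the part of the class that must be discarded.

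**Convex Geometry.** The local cells in our proof are a version of Macbeath regions [16]. Lemma 3 is an integral analogue of the volume-sensitive count of Arya, Arya, da Fonseca and Mount [17], and likewise relies on polarity. The uniform bound uses Stampacchia's truncation method [18].

## 3 Background

### 3.1 Mixture Transport and the Koopman Operator

Let $P_S=\sum_i\alpha_{Si}P_{Si}$ and $P_T=\sum_j\alpha_{Tj}P_{Tj}$ be finite mixtures of nondegenerate Gaussians on $\mathbb R^d$ with positive weights, and let $C_{ij}=W_2^2(P_{Si},P_{Tj})$. The entropic plan between the weights is the unique coupling of the form
$$\pi_{ij}=\mathsf u_i\,e^{-C_{ij}/\varepsilon}\,\mathsf v_j,\qquad \mathsf u_i,\mathsf v_j>0\tag{1}$$
(see [19, Chapter 4]). Following [1], set $\nu=\frac12(P_S+P_T)$ and
$$\pi(x,y)=\sum_{i,j}\pi_{ij}P_{Si}(x)P_{Tj}(y),\qquad \mathcal Kf(x)=\int\frac{\pi(x,y)+\pi(y,x)}{2\nu(x)}\,f(y)\,dy .$$
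The Koopman operator $\mathcal K$ is a self-adjoint Markov operator on $L^2(\nu)$, and its rank is at most the total number of components. Its Dirichlet energy is
$$\mathcal E(f)=\langle f-\mathcal Kf,f\rangle_\nu=\frac12\iint(f(x)-f(y))^2\,\pi(x,y)\,dx\,dy .$$
An eigenfunction $f_\lambda$ has $\mathcal E(f_\lambda)=(1-\lambda)\|f_\lambda\|^2_{L^2(\nu)}$.

### 3.2 Classes, Leakage and Variance

Fix a class $c$ with source components $I$ and target components $J$. Denote its masses by $m_S,m_T$ and its conditional densities by $P_{S,c},P_{T,c}$. Let $\Delta C$ be the largest minus the smallest cost on $I\times J$. The worst-case leakages are
$$\ell_S=\max_{i\in I}\sum_{j\notin J}\frac{\pi_{ij}}{\alpha_{Si}},\qquad \ell_T=\max_{j\in J}\sum_{i\notin I}\frac{\pi_{ij}}{\alpha_{Tj}} .$$
Put $\ell=\max(\ell_S,\ell_T)<1$ and $m=\min(m_S,m_T)$.

For $\xi>0$, the core $U$ is the union of $\{P_{S,c}\ge\xi\}$ and $\{P_{T,c}\ge\xi\}$, and $V^{\min}$ is the smaller of their volumes. With $\mathcal V_U(f)=\min_t\int_U(f-t)^2dx$, Proposition 2 of [1] states that for $m_S=m_T$ and $V^{\min}>0$,
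$$\mathcal V_U(f_\lambda)\le\frac{4(1-\lambda)\,e^{2\Delta C/\varepsilon}}{V^{\min}\,m\,\xi^2(1-\ell_S)(1-\ell_T)}\,\|f_\lambda\|_{L^2(\nu)}^2.\tag{2}$$

We use a variance that needs no threshold. For $I'\subseteq I$, let
$$\rho_{I'}=\sum_{i\in I',\,j\in J}\pi_{ij}\,(P_{Si}+P_{Tj}),\qquad \mathcal W_{I'}(f)=\min_t\int(f-t)^2\rho_{I'} .$$
Since $\rho_I\ge m(1-\ell)(P_{S,c}+P_{T,c})$, we have, for every $\xi$,
$$\mathcal V_U(f)\le\frac{\mathcal W_I(f)}{m\,\xi\,(1-\ell)}.\tag{3}$$
Finally, $\mathcal E_c(f)\le\mathcal E(f)$ denotes the part of the energy that comes from pairs $(i,j)\in I\times J$.

## 4 Domain Invariance of Slow Modes

In this section, we state our three bounds. The proofs are in Appendix A.

### 4.1 General Mixtures

> **Proposition 1 (Optimal Constant for General Mixtures).** Every $f\in L^2(\nu)$ satisfies $\mathcal W_I(f)\le(1+e^{\Delta C/\varepsilon})\,\mathcal E_c(f)$. In particular,
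> $$\mathcal V_U(f_\lambda)\le\frac{(1-\lambda)(1+e^{\Delta C/\varepsilon})}{m\,\xi\,(1-\ell)}\,\|f_\lambda\|_{L^2(\nu)}^2.\tag{4}$$

Because $\xi V^{\min}\le1$, the right side of (4) is at most $\frac12e^{-\Delta C/\varepsilon}$ times that of (2). The class masses need not be balanced. Section 5 shows that the constant in the first inequality is optimal, so a subexponential bound requires more information about the class.

### 4.2 Sampled Classes and Arbitrary Targets

**Definition 1 (Sampled class).** Let $\Omega\subset\mathbb R^k$ be a convex body, with $k\ge2$. The class is *sampled*, with parameters $(\Omega,\Lambda,\delta,L)$, if there are points $u_i\in\Omega$, $i\in I$, with the following two properties.

**(A1)** Let $\mu$ give mass $\alpha_{Si}/m_S$ to $u_i$. Every compact convex $Q\subseteq\Omega$ satisfies $\mu(Q)\le\Lambda(|Q|+\delta)$, and also $\mu(Q)\ge|Q|/\Lambda$ if $|Q|\ge\delta$.

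**(A2)** There are functions $\psi_j\in C^2(\Omega)$ with $\|\nabla\psi_j\|\le L$ and $\nabla^2\psi_j\preceq L\,\mathbf I_k$ such that $C_{ij}-\psi_j(u_i)$ does not depend on $j\in J$.

> **Lemma 1 (Random samples).** Let $u_1,\dots,u_n$, $n\ge2$, be equally weighted independent samples from a density on $\Omega$ that is bounded above and away from zero. With probability at least $1-1/n$, (A1) holds with $\delta=K_0\log n/n$, where $\Lambda$ and $K_0$ depend only on $k$ and the density bounds.

In the isotropic lifting of [1], all covariances equal $\sigma^2\mathbf I_d$. Suppose that the source means are $x_i=\Phi(u_i)$ for a $C^2$ map $\Phi:\Omega\to\mathbb R^d$, and let $y_j$ be any target means. Fixing $j_0\in J$, we get (A2) with
$$\psi_j(u)=\|y_j\|^2-2\langle\Phi(u),y_j-y_{j_0}\rangle,\qquad L=2\|\Phi\|_{C^2}\operatorname{diam}\{y_j:j\in J\}.$$
Thus the target enters Definition 1 only through its diameter.

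If $\Phi$ is the identity and $\delta$ is small enough, we may take $L\lesssim\Delta C$. Indeed, (A1) makes the sample have width $\gtrsim1$ in every direction, and $|\langle x_i-x_{i'},y_j-y_{j'}\rangle|=\frac12|C_{ij}+C_{i'j'}-C_{ij'}-C_{i'j}|\le\Delta C$.

> **Proposition 2 (Linear Domain Invariance for Arbitrary Targets).** Let the class be sampled, and put $\beta=1+L/\varepsilon$. There is a set $I'\subseteq I$ whose complement carries a fraction
> $$\varrho:=\sum_{i\in I\setminus I'}\frac{\alpha_{Si}}{m_S}\ \lesssim\ \big(\delta^2\beta^{k+1}\big)^{\frac k{k-1}}\tag{5}$$
> of the source class, such that every eigenfunction satisfies
> $$\mathcal W_{I'}(f_\lambda)\lesssim\frac{\beta\,(1-\lambda)}{1-\ell_S}\,\|f_\lambda\|^2_{L^2(\nu)}.\tag{6}$$
> If $\delta\beta^k$ is small enough, then $I'=I$. More generally, for every $f\in L^2(\nu)$ there is $t\in\mathbb R$ such that all Borel sets $A\subseteq\mathbb R^d$ satisfy
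> $$\int_A(f-t)^2\rho_{I'}\lesssim\Big[1+\beta\Big(\frac{\rho_{I'}(A)}{m_S}\Big)^{1/k}\Big]\frac{\mathcal E_c(f)}{1-\ell_S}.\tag{7}$$

When $I'=I$, combining (3) and (6) replaces (2) by
$$\mathcal V_U(f_\lambda)\lesssim\frac{(1-\lambda)\,(1+L/\varepsilon)}{m\,\xi\,(1-\ell_S)(1-\ell)}\,\|f_\lambda\|^2_{L^2(\nu)} .$$
In general $\int(\rho_I-\rho_{I'})\le2m_S\varrho$. By Markov's inequality, the same bound then holds on $U$ minus a fixed set of volume at most $4m_S\varrho/(m\xi(1-\ell))$.

The proof has three stages. First, we attach to each point of $\Omega$ a convex cell on which the entropic potential is nearly affine. Cells of volume well above $\delta$ contain enough samples to compare sums with integrals. Second, a polarity argument shows that the remaining points can be enclosed in a set of perimeter $\lesssim\delta^2\beta^{k+1}$. Third, we enlarge this set to one of least perimeter and prove a Sobolev inequality outside it. The exponent $k/(k-1)$ in (5) is the isoperimetric exponent.

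The proof never uses labels, so $I$ and $J$ may be any nonempty index sets that satisfy Definition 1. For a class with unbounded support, $I$ can consist of the samples in a convex high-density region. Taking $J$ to be all target components gives $\ell_S=0$. Each target component is then counted in $\rho_{I'}$ with the mass it receives from $I'$, and no worst-case leakage appears in (6).

### 4.3 Out-of-Sample Invariance

We now let all components be partitioned into $N_c$ classes, each present in both domains. Write $z$ for a component of either domain, with weight $\alpha_z$ and density $P_z$. The class posteriors under $\nu$ are
$$\eta_c(x)=\frac{\sum_{z\in c}\alpha_zP_z(x)}{P_S(x)+P_T(x)} .$$
Let $\ell_*$ be the largest leakage of any class, let $\omega=\max_c\max_{z\in c}\int(1-\eta_c)P_z$ be the worst-case overlap, and put $\zeta=\ell_*+\omega$.

For a sampled class with $\delta\beta^k$ small enough, set $G_c=\beta$. For any other class, set $G_c=(1+\Delta C/\varepsilon)e^{\Delta C/\varepsilon}$. Let $G=\max_cG_c$. An eigenfunction with $\lambda>0$ is identified with its bounded continuous version $\lambda^{-1}\mathcal Kf_\lambda$.

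> **Proposition 3 (Uniform Domain Invariance).** Let $\lambda>0$, and let $t_c=\int f_\lambda P_{S,c}$ be the source class means of $f_\lambda$. Then
> $$\sup_{x\in\mathbb R^d}\Big|f_\lambda(x)-\sum_ct_c\,\eta_c(x)\Big|\lesssim G\,(1-\lambda+\zeta)\,\|f_\lambda\|_\infty.\tag{8}$$

The variance bounds give a root-mean-square deviation of order $\sqrt{1-\lambda}$. The deviation in (8) is of first order in $1-\lambda$ and $\zeta$, and is controlled at every point. This lets us invert the representation.

> **Corollary 1 (Recovery of the posteriors).** Allow the constants to depend also on the smallest source class mass, and let $G\zeta$ be small enough. Then the eigenvalues $1=\lambda_1\ge\lambda_2\ge\cdots$ satisfy $1-\lambda_{N_c}\lesssim\zeta$ and $1-\lambda_{N_c+1}\gtrsim1/G$. Let $\mathbf f=(f_1,\dots,f_{N_c})^\top$ collect the leading orthonormal eigenfunctions. The matrix $\Theta_{lc}=\int f_lP_{S,c}$ is invertible, and
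> $$\sup_{x\in\mathbb R^d}\big\|\Theta^{-1}\mathbf f(x)-\boldsymbol\eta(x)\big\|\lesssim G\zeta .$$

Computing $\Theta$ requires source labels only. The rule $\arg\max_c(\Theta^{-1}\mathbf f(x))_c$ therefore agrees with the Bayes classifier for $\nu$ wherever the two largest posteriors differ by more than a constant times $G\zeta$. The spectral gap also supports the choice of $N_c$ eigenfunctions made in [1].

## 5 Extremal Examples

In this section, we test Propositions 1 and 2 on explicit instances. Each has a single class and uses the isotropic lifting in dimension $d\ge2$.

> **Proposition 4 (Sharpness).**
>
> **(i)** For all $\Delta C,\varepsilon>0$, the constant $1+e^{\Delta C/\varepsilon}$ in the bound on $\mathcal W_I$ cannot be lowered, even for eigenfunctions.
>
> Next, take any $n$ equally weighted source means $x_i=u_i$ that satisfy (A1) with $k=d$ and $\delta=K_0\log n/n$. Let $n$ be large and $1/n\le\varepsilon\le1$. Constants may depend on $K_0$.
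>
> **(ii)** If $\varepsilon\ge\delta$, there are $\sigma>0$, a target with $L=2$, and a nonconstant eigenfunction such that $\mathcal W_I(f_\lambda)\gtrsim\varepsilon^{-1}(1-\lambda)\|f_\lambda\|^2_{L^2(\nu)}$.
>
> **(iii)** For each $s\ge2$ there is a constant $K_s$ with the following property. Put $h=K_s\,\varepsilon\log^2n$, and let $h^d/\delta$ be small enough. There are $\sigma>0$ and a target with $L=2$ such that any $I'$ satisfying $\mathcal W_{I'}(f_\lambda)\le n^s(1-\lambda)\|f_\lambda\|^2_{L^2(\nu)}$ for all eigenfunctions discards a fraction
> $$\varrho\gtrsim\min\Big\{1,\ \big(\delta^2h^{-(d+1)}\big)^{\frac d{d-1}}\Big\}.$$

Part (iii) matches (5) up to replacing $\varepsilon$ by $\varepsilon\log^2n$, even if the factor $\beta$ in (6) is relaxed to an arbitrary power of $n$. Its target is built from the source sample. It therefore establishes sharpness among guarantees that, like Proposition 2, hold for all targets simultaneously.

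## 6 Conclusion

We determined the optimal invariance constant for general mixtures, and showed that it becomes linear in $1/\varepsilon$ for a sampled source class, whatever the target. We identified, up to logarithms, the fraction of the class on which this can fail. We also obtained a uniform guarantee for unseen points. Our results concern exact eigenfunctions, and we have not optimized the dependence of the constants on the latent dimension $k$.

## References

[1] A. D. Sad Saoud, F. M. Ngolè Mboula, C. Gouy-Pailler. Learning transferable representations across distributional shifts via Koopman operator and optimal transport. arXiv:2611.40883, 2026.

[2] A. D. Sad Saoud, F. M. Ngolè Mboula, H. Slimani. Beyond mapping: domain-invariant representations via spectral embedding of optimal transport plans. arXiv:2601.13350, 2026.

[3] N. Courty, R. Flamary, D. Tuia, A. Rakotomamonjy. Optimal transport for domain adaptation. *IEEE TPAMI*, 2017.

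[4] B. Landa, Y. Kluger, R. Ma. Entropic optimal transport eigenmaps for nonlinear alignment and joint embedding of high-dimensional datasets. arXiv:2407.01718, 2024.

[5] O. Junge, D. Matthes, B. Schmitzer. Entropic transfer operators. arXiv:2204.04901, 2022.

[6] G. Schiebinger, M. Wainwright, B. Yu. The geometry of kernelized spectral clustering. *Ann. Statist.*, 2015.

[7] J. HaoChen, C. Wei, A. Kumar, T. Ma. Beyond separability: analyzing the linear transferability of contrastive representations to related subpopulations. *NeurIPS*, 2022.

[8] G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. AMS*, 1957.

[9] E. Hopf. An inequality for positive linear integral operators. *J. Math. Mech.*, 1963.

[10] A. Delalande. Nearly tight convergence bounds for semi-discrete entropic optimal transport. *AISTATS*, 2022.

[11] L. Chizat, A. Delalande, T. Vaškevičius. Sharper exponential convergence rates for Sinkhorn's algorithm in continuous settings. arXiv:2407.01202, 2024.

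[12] C. Letrouit, Q. Mérigot. Gluing methods for quantitative stability of optimal transport maps. arXiv:2411.04908, 2024.

[13] B.-X. Han, Z.-N. Zhu. Stability of Kantorovich potentials via heat kernel regularization. arXiv:2609.39213, 2026.

[14] A. J. Stromme. Minimum intrinsic dimension scaling for entropic optimal transport. arXiv:2306.03398, 2023.

[15] A. González-Sanz, M. Nutz, A. J. Stromme. Finite-sample bounds for regularized optimal transport. arXiv:2606.25947, 2026.

[16] A. M. Macbeath. A theorem on non-homogeneous lattices. *Ann. Math.*, 1952.

[17] R. Arya, S. Arya, G. D. da Fonseca, D. M. Mount. Optimal bound on the combinatorial complexity of approximating polytopes. arXiv:1910.14459, 2019.

[18] G. Stampacchia. Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. *Ann. Inst. Fourier*, 1965.

[19] G. Peyré, M. Cuturi. Computational optimal transport. *Found. Trends Mach. Learn.*, 2019.

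[20] F. John. Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*, 1948.

[21] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.

[22] L. Ambrosio, N. Fusco, D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford, 2000.

## A Proofs of Theoretical Results

For $f\in L^2(\nu)$, let $\theta_{Si}=\int fP_{Si}$ and $\theta_{Tj}=\int fP_{Tj}$. Then
$$2\mathcal E_c(f)=\sum_{i\in I,\,j\in J}\pi_{ij}\big[\operatorname{Var}_{P_{Si}}f+\operatorname{Var}_{P_{Tj}}f+(\theta_{Si}-\theta_{Tj})^2\big].\tag{9}$$
Let $\Gamma=\sum_{I\times J}\pi_{ij}$, and let $\bar\pi=\pi/\Gamma$ be the normalized block on $I\times J$, with marginals $\bar\pi_{i\cdot}$ and $\bar\pi_{\cdot j}$.

We use John's theorem [20]: for each convex body $Q\subset\mathbb R^k$ there are a point $y$ and a centered ellipsoid $M$ with $y+M\subseteq Q\subseteq y+kM$. The polar ellipsoid satisfies $|M||M^\circ|=|\mathbb B(0,1)|^2$.

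### A.1 Proof of Proposition 1

We recall the Birkhoff–Hopf argument. Let $P$ and $P^*$ be the two conditional expectation operators of $\bar\pi$. By (1), the likelihood ratio $R$ of two distinct rows of $P$ lies in an interval $[a,b]$ with $a<1<b\le ae^{2\Delta C/\varepsilon}$. Bounding $(R-1)_+$ by its chord, the total variation distance between the rows is at most
$$\frac{(b-1)(1-a)}{b-a}\le\frac{a+b-2\sqrt{ab}}{b-a}\le\tau:=\frac{e^{\Delta C/\varepsilon}-1}{e^{\Delta C/\varepsilon}+1}.$$
Thus $P$ contracts oscillations by the factor $\tau$, and so does $P^*$. Nonconstant eigenvectors of $P^*P$ consequently have eigenvalue at most $\tau^2$. Under $\bar\pi$, this gives $2\operatorname{Cov}(\theta_S,\theta_T)\le\tau(\operatorname{Var}\theta_S+\operatorname{Var}\theta_T)$.

With $t=\frac12(\mathbb E\theta_S+\mathbb E\theta_T)$, we obtain
$$\begin{aligned}\mathbb E(\theta_S-\theta_T)^2&\ge(1-\tau)(\operatorname{Var}\theta_S+\operatorname{Var}\theta_T)+(\mathbb E\theta_S-\mathbb E\theta_T)^2\\&\ge(1-\tau)\,\mathbb E\big[(\theta_S-t)^2+(\theta_T-t)^2\big].\end{aligned}$$
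By (9), $2\mathcal E_c(f)\ge(1-\tau)\int(f-t)^2\rho_I$. Since $2/(1-\tau)=1+e^{\Delta C/\varepsilon}$, the first claim follows, and (3) gives (4). ∎

### A.2 Proof of Lemma 1

Let $P$ be the sampling law. Ellipsoids in $\mathbb R^k$ form a class of finite VC dimension. By the relative deviation inequality [21, Theorem 5.1], with probability at least $1-1/n$ all ellipsoids $M$ satisfy
$$|\mu(M)-P(M)|\le K\sqrt{\max\{\mu(M),P(M)\}\log n/n},$$
where $K$ depends only on $k$. Hence
$$\tfrac12P(M)-K^2\tfrac{\log n}n\le\mu(M)\le2P(M)+K^2\tfrac{\log n}n .$$
Applying this to the inner and outer John ellipsoids of $Q$ gives (A1) for large $K_0$ and $\Lambda$. If $|Q|=0$, use enclosing ellipsoids of arbitrarily small volume instead. ∎

### A.3 Proof of Proposition 2

#### A.3.1 Notation and the entropic potential

Translate $\Omega$ so that $\mathbb B(0,r)\subseteq\Omega\subseteq\mathbb B(0,R)$. Replace $\beta$ by $4(1+R)\beta$, which changes only the constants and ensures $\beta\ge4$. Put $q=k/(k-1)$ and $\chi=\delta^2\beta^{k+1}$. We may assume that $\chi$ is small enough, since otherwise $I'=\emptyset$ satisfies (5)–(7). Note that $\chi\le(\delta\beta^k)^2$.

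For $j\in J$ and $u\in\Omega$, define
$$s_j(u)=\log\mathsf v_j+\frac{\frac L2\|u\|^2-\psi_j(u)}\varepsilon,\qquad \varphi=\log\sum_{j\in J}e^{s_j},\qquad p_j=e^{s_j-\varphi}.$$
The functions $s_j$ and $\varphi$ are convex and $\beta$-Lipschitz. In particular,
$$p_j(u)\le e^{2\beta\|u-u'\|}p_j(u').\tag{10}$$
By (1) and (A2), $\pi_{ij}=r_i\,p_j(u_i)$ on $I\times J$, where $(1-\ell_S)\alpha_{Si}\le r_i\le\alpha_{Si}$.

Given $f\in L^2(\nu)$, put
$$F=\sum_jp_j\theta_{Tj},\qquad v=\sum_jp_j(\theta_{Tj}-F)^2,\qquad\mathcal D=\int v\,d\mu .$$
Since $\sum_jp_j(u_i)(\theta_{Si}-\theta_{Tj})^2=(\theta_{Si}-F(u_i))^2+v(u_i)$, identity (9) gives
$$\sum_{I\times J}\pi_{ij}\int(f-F(u_i))^2(P_{Si}+P_{Tj})=2\mathcal E_c(f),\qquad \mathcal D\le\frac{2\mathcal E_c(f)}{m_S(1-\ell_S)}.\tag{11}$$

Differentiating, with $\Delta$ denoting the Laplacian,
$$\nabla F=\sum_jp_j(\theta_{Tj}-F)(\nabla s_j-\nabla\varphi),\qquad \Delta\varphi=\sum_jp_j\big(\Delta s_j+\|\nabla s_j-\nabla\varphi\|^2\big).$$
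As $\Delta s_j\ge0$, the Cauchy–Schwarz inequality yields
$$\|\nabla F\|^2\le v\,\Delta\varphi.\tag{12}$$

#### A.3.2 Cells and their volumes

For $u$ in the interior of $\Omega$, let $b_u(z)=\varphi(u+z)-\varphi(u)-\langle\nabla\varphi(u),z\rangle$, with $b_u(z)=\infty$ if $u+z\notin\Omega$. This function is convex and nonnegative, and vanishes at $0$. Define
$$S(u)=\{z:b_u(z)\le1,\ b_u(-z)\le1\},\qquad V(u)=|S(u)|,\qquad Q(u)=u+\tfrac18S(u).$$
Let $O$ be the interior of $(1-\frac1\beta)\Omega$, and let $\Omega^*=(1-\frac1{2\beta})\Omega$. Since $Q(u)\subseteq\frac78u+\frac18\Omega$, we have $Q(u)\subseteq\Omega^*$ for $u\in O$. Since $b_u(z)\le2\beta\|z\|$ whenever $u+z\in\Omega$,
$$S(u)\supseteq\mathbb B(0,r_0/\beta)\quad\text{for }u\in\Omega^*,\qquad r_0=\tfrac12\min(r,1).\tag{13}$$

> **Lemma 2 (Neighboring cells).** If $x\in Q(u)$, then $\frac14S(u)\subseteq S(x)\subseteq4S(u)$ and $u\in x+S(x)$.

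*Proof.* For $z,z'\in\frac12S(u)$ we have $z\pm z'\in S(u)$, so
$$b_{u+z}(z')+b_{u+z}(-z')=b_u(z+z')+b_u(z-z')-2b_u(z)\le2 .$$
By convexity, $z'/2\in S(u+z)$. Thus $S(u+z)\supseteq\frac14S(u)$ whenever $z\in\frac12S(u)$. For $x\in Q(u)$, this gives the first inclusion and $u-x\in\frac18S(u)\subseteq\frac12S(x)$. The same statement, applied at $x$, gives $S(u)\supseteq\frac14S(x)$. ∎

> **Lemma 3 (Small cells are rare).** We have $\int_{\Omega^*}V(u)^{-2}du\lesssim\beta^k$.

*Proof.* For $u\in\Omega^*$, consider the approximate subdifferential
$$T(u)=\{y:\varphi(x)\ge\varphi(u)+\langle y,x-u\rangle-1\ \text{ for all }x\in\Omega\}.$$
It is closed and convex, and contains a ball around $\nabla\varphi(u)$. Testing with $x=u+\frac r{2\beta}\frac y{\|y\|}$ shows that $T(u)\subseteq\mathbb B(0,(1+2/r)\beta)$. Let $y_u+M_u$ be its inner John ellipsoid.

**Lower bound on $V(u)$.** Let $K=\{b_u\le1\}$ and $e\in K^\circ$. If $z\in K$, then $\langle e,z\rangle\le1$. If $1<b_u(z)<\infty$, then $z/b_u(z)\in K$, so $\langle e,z\rangle\le b_u(z)$. In all cases $b_u(z)\ge\langle e,z\rangle-1$, which means that $\nabla\varphi(u)+e\in T(u)$. Therefore $K^\circ\subseteq T(u)-T(u)\subseteq2kM_u$. Taking polars and using the symmetry of $M_u$, we get $S(u)\supseteq\frac1{2k}M_u^\circ$. Hence $V(u)\gtrsim1/|M_u|$.

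**Double counting.** Let $\vartheta(y)=|\{u'\in\Omega^*:y\in T(u')\}|$. Take $y\in y_u+\frac12M_u$, and suppose that $y\in T(u')$. For each $e\in\frac12M_u$ we have $y+e\in T(u)$, so
$$\varphi(u')\ge\varphi(u)+\langle y+e,u'-u\rangle-1,\qquad\varphi(u)\ge\varphi(u')+\langle y,u-u'\rangle-1 .$$
Adding these gives $\langle e,u'-u\rangle\le2$. Thus $u'-u\in4M_u^\circ$, and $\vartheta(y)\lesssim1/|M_u|$. It follows that
$$\int_{T(u)}\frac{dy}{\vartheta(y)}\gtrsim|M_u|^2\gtrsim V(u)^{-2}.$$
By Tonelli's theorem, the left side integrates over $u\in\Omega^*$ to $|\{\vartheta>0\}|\lesssim\beta^k$. ∎

#### A.3.3 From the samples to the continuum

Let $B=\{u\in O:V(u)<2\cdot8^k\delta\}$. By (13), $B$ is empty if $\delta\beta^k$ is small enough.

Fix $u\in O\setminus B$. We have
$$e^{2\varphi}v=\frac12\sum_{j,j'}e^{s_j+s_{j'}}(\theta_{Tj}-\theta_{Tj'})^2 .$$
So $x\mapsto e^{2b_u(x-u)}v(x)$ is a nonnegative combination of exponentials of convex functions, and is convex on $\Omega$. It is therefore at least $v(u)$ on one side of a hyperplane through $u$. On the corresponding half of $Q(u)$ we have $v\ge e^{-2}v(u)$. This half is convex and has volume at least $\delta$, so (A1) gives
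$$v(u)\lesssim\frac1{V(u)}\int_{Q(u)}v\,d\mu .$$

By (13), it follows that $v\lesssim\beta^k\mathcal D$ on $O\setminus B$. By Lemma 2, $\int_{\{u\in O\,:\,x\in Q(u)\}}V(u)^{-1}du\le4^k$ for every $x$, so integrating the last display gives $\int_{O\setminus B}v\lesssim\mathcal D$. Interpolating between the two bounds,
$$\|v\|_{L^1(O\setminus B)}\lesssim\mathcal D,\qquad\|v\|_{L^q(O\setminus B)}\lesssim\beta\,\mathcal D.\tag{14}$$

#### A.3.4 A Sobolev inequality outside a small set

Write $\operatorname{Per}(E)=|D1_E|(O)$ for the perimeter relative to $O$. We use the following facts on functions of bounded variation in a bounded Lipschitz domain [22, Chapter 3].

- A sequence of sets with bounded perimeters has an $L^1$-convergent subsequence, and the perimeter is lower semicontinuous.
- The coarea formula holds: $|DW|(O)=\int_{\mathbb R}\operatorname{Per}(\{W>s\})\,ds$.
- If $W\in BV(O)$ vanishes on at least a quarter of $O$, and $\bar W$ is its extension by zero, the Sobolev–Poincaré and trace inequalities give
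$$\|W\|_{L^q(O)}+|D\bar W|(\mathbb R^k)\lesssim|DW|(O).\tag{15}$$

The constant in (15) is uniform in $\beta$, because $O$ is a dilate of the interior of $\Omega$ by a factor in $[\frac34,1]$.

**Construction of the set.** Choose a maximal $\frac{r_0}{4\beta}$-separated subset of $B$, and let $N$ be its size. The balls of radius $\frac{r_0}{8\beta}$ around its points have disjoint interiors. By (13) and Lemma 2, they lie in $\Omega^*$ and $V\lesssim\delta$ on them. Lemma 3 gives $N\lesssim\delta^2\beta^{2k}$.

The balls of twice this radius cover $B$. Their union, intersected with $O$, is a set $E_0$ with $\operatorname{Per}(E_0)\lesssim N\beta^{1-k}\lesssim\chi$ and $|E_0|\lesssim\chi$. Let $E$ minimize the perimeter among sets with $E_0\subseteq E\subseteq O$ and $|E|\le\frac34|O|$. If $B$ is empty, take $E=\emptyset$. Since $E_0$ is a competitor, (15) applied to $1_E$ gives
$$|E|\lesssim\chi^q.\tag{16}$$
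In particular $|E|\le\frac14|O|$. Neither $B$ nor $E$ depends on $f$.

**Control of the boundary term.** Let $t$ be a Lebesgue median of $F$ on $O$. Let $g$ be either $(F-t)_+^2$ or $(F-t)_-^2$, so that $g\in C^1(\bar O)$ and $|\{g>0\}\cap O|\le\frac12|O|$. Put $X=\int_{O\setminus E}\|\nabla g\|$.

Choose $a>0$ with $ag\le1$, and consider the function $1-(1-ag)1_{O\setminus E}$ on $O$. For $0<s<1$, its superlevel sets are $E\cup\{ag>s\}$, which are competitors in the definition of $E$. The coarea formula and the product rule give
$$\operatorname{Per}(E)\le\int_O(1-ag)\,d|D1_E|+aX,\qquad\text{that is,}\qquad\int_Og\,d|D1_E|\le X .$$
Hence $W=g1_{O\setminus E}$ satisfies $|DW|(O)\le2X$.

**Integration by parts.** Since $\|\nabla\varphi\|\le\beta$, (15) yields
$$\int_OW\Delta\varphi\le\beta\,|D\bar W|(\mathbb R^k)\lesssim\beta X .$$
By (12), $\|\nabla g\|\le2\sqrt{g\,v\,\Delta\varphi}$. The Cauchy–Schwarz inequality, (14) and $B\subseteq E$ now give
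$$X^2\le4\int_OW\Delta\varphi\int_{O\setminus E}v\lesssim\beta X\mathcal D .$$
Thus $X\lesssim\beta\mathcal D$, and $\|W\|_{L^q(O)}\lesssim\beta\mathcal D$ by (15).

Set $w=\sum_jp_j(\theta_{Tj}-t)^2=v+(F-t)^2$. Adding the bounds for the two choices of $g$ and the second bound in (14), we obtain
$$\|w\|_{L^q(O\setminus E)}\lesssim\beta\,\mathcal D.\tag{17}$$

#### A.3.5 Return to the samples

Put $a_i=\alpha_{Si}/m_S$, $\tilde u_i=(1-\frac2\beta)u_i$ and $Q_i=Q(\tilde u_i)$. Then $Q_i\subseteq O$, and $w(u_i)\lesssim w(\tilde u_i)$ by (10).

If $x\in Q_i$, Lemma 2 gives $|Q_i|\gtrsim V(x)$ and $\tilde u_i\in x+S(x)$. Applying the upper bound in (A1) to the dilate of $x+S(x)$ by $(1-2/\beta)^{-1}\le2$, intersected with $\Omega$, we get
$$\sum_{i\in I}a_i\frac{1_{Q_i}(x)}{|Q_i|}\lesssim1+\frac\delta{V(x)}\qquad(x\in O).\tag{18}$$
If $x\in Q_i$ and $\tilde u_i\notin B$, then $V(x)\ge\delta$, so the right side is at most $2$. If $x\in Q_i$ and $\tilde u_i\in B$, then $V(x)\lesssim\delta$, so it is $\lesssim\delta^2V(x)^{-2}$. Define
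$$I'=\{i\in I:\ \tilde u_i\notin B,\ \ |Q_i\cap E|\le\tfrac14|Q_i|\}.$$
This set does not depend on $f$, and equals $I$ if $B$ is empty.

**The discarded mass.** Integrating (18) over the union of the cells $Q_i$ with $\tilde u_i\in B$, and using Lemma 3, gives $\sum_{\tilde u_i\in B}a_i\lesssim\delta^2\beta^k$. By (18) and (16), the other discarded indices have mass at most
$$4\sum_{\tilde u_i\notin B}a_i\frac{|Q_i\cap E|}{|Q_i|}\lesssim|E|\lesssim\chi^q .$$
If $B$ is nonempty, then $\delta\beta^k\gtrsim1$, and so $\chi^q=\delta^2\beta^k(\delta\beta^k)^{2/(k-1)}\gtrsim\delta^2\beta^k$. This proves (5).

**The retained samples.** Let $i\in I'$. As in A.3.3, the function $x\mapsto e^{b_{\tilde u_i}(x-\tilde u_i)}w(x)$ is convex, so $w\ge w(\tilde u_i)/e$ on half of $Q_i$. The part of this half outside $E$ has volume at least $\frac14|Q_i|$. Therefore $w(u_i)^q\lesssim|Q_i|^{-1}\int_{Q_i\setminus E}w^q$. Summing with (18), and using (17) and $(F-t)^2\le w$,
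$$\Big(\sum_{i\in I'}a_i\,|F(u_i)-t|^{2q}\Big)^{1/q}\lesssim\beta\,\mathcal D.\tag{19}$$

#### A.3.6 Lifting to the ambient space

For a Borel set $A$, put $n_i=\sum_{j\in J}\pi_{ij}\int_A(P_{Si}+P_{Tj})$. Then $n_i\le2m_Sa_i$ and $\sum_{i\in I'}n_i=\rho_{I'}(A)$. The identity in (11) and Hölder's inequality give
$$\begin{aligned}\int_A(f-t)^2\rho_{I'}&\le4\mathcal E_c(f)+2\sum_{i\in I'}n_i(F(u_i)-t)^2\\&\le4\mathcal E_c(f)+2\rho_{I'}(A)^{1/k}\Big(2m_S\sum_{i\in I'}a_i|F(u_i)-t|^{2q}\Big)^{1/q}.\end{aligned}$$
Inserting (19) and the bound on $\mathcal D$ from (11) proves (7). Taking $A=\mathbb R^d$, for which $\rho_{I'}(A)\le2m_S$, proves (6). ∎

### A.4 Proof of Proposition 3

The left side of (8) is at most $2\|f_\lambda\|_\infty$, so we may assume that $\ell_*\le\frac12$. Fix a class $c$, for which then $\frac12m_S\le\Gamma\le m_S$. Let $\mathcal K_c$ be the Koopman operator of the normalized block $\bar\pi$. Its invariant density is $\bar\rho=\rho_I/(2\Gamma)$, and its energy is $\bar{\mathcal E}=\mathcal E_c/\Gamma$.

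> **Lemma 4 (Uniform bound within a class).** Let $g$ be bounded and measurable, with median $s_0$ under $\bar\rho$. Then $\sup|g-s_0|\lesssim G_c\sup|g-\mathcal K_cg|$.

*Proof.* We use two inputs. First, by Propositions 1 and 2, for each bounded $\phi$ there is $t$ such that
$$\int_A(\phi-t)^2\bar\rho\le\big(A_0+A_1\bar\rho(A)^{1/k}\big)\bar{\mathcal E}(\phi)\quad\text{for all Borel }A.\tag{20}$$
For a general class, take $A_0=e^{\Delta C/\varepsilon}$ and $A_1=0$, with $k$ arbitrary. For a sampled class with $\delta\beta^k$ small enough, take $1\le A_0\lesssim1$ and $A_1\lesssim\beta$.

Second, $\bar\pi_{ij}\le H\bar\pi_{i\cdot}\bar\pi_{\cdot j}$ for the following $H\ge1$. For a general class, summing $\bar\pi_{ij}\bar\pi_{i'j'}\le e^{2\Delta C/\varepsilon}\bar\pi_{ij'}\bar\pi_{i'j}$ over $(i',j')$ gives $H=e^{2\Delta C/\varepsilon}$. In the sampled case, apply (10) and (A1) on the set $(1-\frac1\beta)u_i+\frac1\beta\Omega$, whose volume is at least $\delta$. This gives $\bar\pi_{\cdot j}\ge\frac12\int p_j\,d\mu\gtrsim\beta^{-k}p_j(u_i)$, so $H\lesssim\beta^k$.

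In both cases $A_0\log(2H)+A_1\lesssim G_c$. Moreover, the lifted block satisfies $\bar\pi(x,y)+\bar\pi(y,x)\le4H\bar\rho(x)\bar\rho(y)$, so
$$\mathcal K_c\phi\le2H\int\phi\,\bar\rho\qquad\text{for }\phi\ge0.\tag{21}$$

By homogeneity, it suffices to treat $\sup|g-\mathcal K_cg|\le1$. For $s\ge s_0$, let $\phi_s=(g-s)_+$ and $a(s)=\bar\rho(g>s)\le\frac12$. Applying (20) to $\phi_s$ on $\{g\le s\}$ gives $t^2\le2(A_0+A_1)\bar{\mathcal E}(\phi_s)$. Applying it on $\{g>s\}$ then gives
$$\int\phi_s^2\,\bar\rho\le6\big(A_0+A_1a(s)^{1/k}\big)\bar{\mathcal E}(\phi_s).$$
Truncation is monotone and $1$-Lipschitz, so $\bar{\mathcal E}(\phi_s)\le\langle g-\mathcal K_cg,\phi_s\rangle_{\bar\rho}\le\int\phi_s\bar\rho$. Together with $(\int\phi_s\bar\rho)^2\le a(s)\int\phi_s^2\bar\rho$, this yields
$$\int\phi_s\,\bar\rho\le6\,a(s)\big(A_0+A_1a(s)^{1/k}\big).$$

Define $s_{l+1}=s_l+12(A_0+A_12^{-l/k})$. By Markov's inequality and induction, $a(s_l)\le2^{-l}$. For $l=\lceil\log_2H\rceil$, (21) shows that at every point
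$$g\le1+\mathcal K_cg\le1+s_l+2H\int\phi_{s_l}\bar\rho\le1+s_l+12(A_0+A_1).$$
Since $s_l-s_0\lesssim A_0l+A_1$, we get $g-s_0\lesssim G_c$. The same argument applies to $-g$. ∎

Now let $f=f_\lambda$, normalized by $\|f\|_\infty=1$, and put $\theta_z=\int fP_z$. Let $h_z$ be the average of $\theta$ over the other domain, weighted by the normalized row or column of $\pi$ indexed by $z$. The eigenvalue equation reads
$$\lambda f=\sum_c\eta_cf_c,\qquad f_c:=\frac{\sum_{z\in c}\alpha_zP_z\,h_z}{\sum_{z\in c}\alpha_zP_z},\qquad|f_c|\le1 .$$
Hence $|f-f_c|\le1-\lambda+2(1-\eta_c)$, and
$$\Big|\theta_z-\int f_cP_z\Big|\le1-\lambda+2\omega\qquad(z\in c).\tag{22}$$

Three substitutions turn the formula for $f_c$ into the formula for $\mathcal K_cf_c$.

1. Restrict the average defining $h_z$ to the class and renormalize. This changes $h_z$ by at most $2\ell_*$.
2. Replace $\alpha_z$ by the mass that $z$ retains in the block, which lies in $[(1-\ell_*)\alpha_z,\alpha_z]$. At each $x$, the normalized weights move by at most $\ell_*$ in total variation, so the value moves by at most $2\ell_*$.
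3. Replace each $\theta_z$, $z\in c$, by $\int f_cP_z$. This change is bounded by (22).

Thus $\sup|f_c-\mathcal K_cf_c|\le1-\lambda+2\omega+4\ell_*$. By Lemma 4, the oscillation of $f_c$ is $\lesssim G(1-\lambda+\zeta)$. Averaging (22) over the source components gives $|t_c-\int f_cP_{S,c}|\le1-\lambda+2\omega$, so $\sup|f_c-t_c|\lesssim G(1-\lambda+\zeta)$. Finally,
$$f-\sum_ct_c\eta_c=(1-\lambda)f+\sum_c\eta_c(f_c-t_c),$$
which proves (8). ∎

### A.5 Proof of Corollary 1

Let $g=\sum_ca_c\eta_c$ with $\max_c|a_c|=1$. For $z\in c$ we have $\int|g-a_c|P_z\le2\omega$, and the plan puts mass at most $\ell_*$ on pairs from different classes. Since $|g|\le1$,
$$\mathcal E(g)\le\iint|g(x)-g(y)|\,\pi(x,y)\,dx\,dy\le4\omega+2\ell_* .$$
A class with $|a_c|=1$ gives $\|g\|^2_{L^2(\nu)}\ge\frac12m_S(1-2\omega)^2\gtrsim1$. The $\eta_c$ are thus linearly independent, and the min–max principle gives $1-\lambda_{N_c}\lesssim\zeta$.

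Let $f_\lambda$ have unit norm, with $G(1-\lambda)$ small enough. Then (8) gives $\|f_\lambda\|_\infty\le\max_c|t_c|+\frac12\|f_\lambda\|_\infty$. In each class $t_c^2\le2/m_S$, so $\|f_\lambda\|_\infty\lesssim1$. Applying (8) again, $\sup\|\mathbf f-\Theta\boldsymbol\eta\|\lesssim G\zeta$.

As $\|\boldsymbol\eta\|\le1$, every unit vector $b$ satisfies
$$1=\|b^\top\mathbf f\|_{L^2(\nu)}\le\|\Theta^\top b\|+\tfrac12 .$$
So $\|\Theta^{-1}\|\le2$, which proves the uniform bound. If $G(1-\lambda_{N_c+1})$ were also small enough, the last display would hold with $N_c+1$ eigenfunctions. This would give an injective linear map from $\mathbb R^{N_c+1}$ to $\mathbb R^{N_c}$, which is impossible. ∎

### A.6 Proof of Proposition 4

We start with two observations. With one class, $\rho_I=2\nu$. A centered eigenfunction for the second eigenvalue $\lambda_2$ therefore has $\mathcal W_I(f_{\lambda_2})=2\|f_{\lambda_2}\|^2_{L^2(\nu)}$, and $1-\lambda_2\le\mathcal E(g)/\operatorname{Var}_\nu(g)$ for every nonconstant $g$. Also, if $g$ is bounded and constant near each mean, then as $\sigma\to0$ its energy and variances converge to those of the discrete plan, which does not depend on $\sigma$.

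**(i)** Take equally weighted source means $(\pm a,0)$ and target means $(\pm a,1)$ in a coordinate plane, with $4a^2=\Delta C$. The plan puts total mass $1/(1+e^{\Delta C/\varepsilon})$ on pairs of opposite sign. The sign of the first coordinate has variance $1$, and its energy tends to $2/(1+e^{\Delta C/\varepsilon})$. The first observation gives the claim.

**A family of targets.** Assume that $\mathbb B(0,r)\subseteq\Omega$. Choose distinct unit vectors $e_1,\dots,e_N$ and real numbers $\tau_1,\dots,\tau_N$, and set $e_0=0$ and $\tau_0=0$. Take the target means $y_j=y_0+e_j$, with $y_0$ so far away that they lie outside $\Omega$, and put
$$\pi_{ij}=\frac1n\,\frac{e^{2(\langle x_i,e_j\rangle-\tau_j)/\varepsilon}}{\sum_{j'=0}^Ne^{2(\langle x_i,e_{j'}\rangle-\tau_{j'})/\varepsilon}}.$$
This matrix has the form (1). It is thus the entropic plan when the target weights are its column sums, and (A2) holds with $L=2$.

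Let $\Psi(x)=\max_{j\ge1}(\langle x,e_j\rangle-\tau_j)$. Let $g$ be the indicator of the Voronoi cells, among all the means, of $y_0$ and of the $x_i$ with $\Psi(x_i)<0$. Then
$$\lim_{\sigma\to0}\mathcal E(g)\le\frac N2\int e^{-2|\Psi|/\varepsilon}d\mu.\tag{23}$$

**(ii)** Take $N=1$ and $\tau_1=0$. Applying (A1) to the slabs $\{|\Psi|\le l\varepsilon\}$, $l\ge1$, shows that the right side of (23) is $\lesssim\varepsilon+\delta\le2\varepsilon$. Both open half-spaces have $\mu$-mass $\gtrsim1$, so $\operatorname{Var}_\nu(g)\gtrsim1$ for small $\sigma$. Hence $1-\lambda_2\lesssim\varepsilon$, as required.

**(iii)** We build a polytope whose boundary avoids the sample. Put
$$a=\min\big\{r/2,\ (\delta^2h^{-(d+1)})^{1/(d-1)}\big\}.$$
Since $h^d/\delta$ is small enough and $n$ is large, $a/\delta^{1/d}$ exceeds any prescribed constant. In particular, $a\ge4h$ and $|\mathbb B(0,a/2)|\ge\delta$.

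Let $e_1,\dots,e_N$ be a $\sqrt{h/a}$-net of the unit sphere, with $N\le(1+2\sqrt{a/h})^d\le n^d$. If $\|x\|>a$, then $\max_j\langle x,e_j\rangle>a-h/2$.

Each cap $\{x\in\mathbb B(0,a):\langle x,e_j\rangle\ge a-2h\}$ has volume $\lesssim h^{(d+1)/2}a^{(d-1)/2}\le\delta$. By (A1), it contains $\lesssim\log n$ sample points. By the pigeonhole principle, there are $\gamma\gtrsim h/\log n$ and intervals $[\tau_j-\gamma,\tau_j+\gamma]\subseteq[a-2h,a-h]$ such that
$$|\langle x_i,e_j\rangle-\tau_j|\ge\gamma\qquad\text{for all }j\ge1\text{ and all }x_i\in\mathbb B(0,a).$$
Outside this ball, $\Psi\ge\gamma$ by the net property. The sample therefore splits into $I_-=\{i:\Psi(x_i)\le-\gamma\}$ and $I_+=\{i:\Psi(x_i)\ge\gamma\}$. The set $I_-$ contains the points of $\mathbb B(0,a/2)$, so it has mass $\gtrsim a^d$. The set $I_+$ contains the points outside $\mathbb B(0,r/2)$, so it has mass $\gtrsim1$.

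Choose $\sigma$ so small that $\mathcal E(g)\le Ne^{-2\gamma/\varepsilon}$, which (23) allows, and that $\mathcal W_{\{i,i'\}}(g)\ge\frac1{4n}$ for all $i\in I_-$ and $i'\in I_+$. The latter is possible because the two source components alone contribute $\frac1{2n}$ in the limit.

Let $I'$ satisfy the hypothesis in (iii). The function $g$ is a sum of at most $n+N+2$ orthogonal eigenfunctions, counting its component in the kernel of $\mathcal K$. Since $\mathcal W_{I'}^{1/2}$ is a seminorm, the Cauchy–Schwarz inequality gives
$$\mathcal W_{I'}(g)\le(n+N+2)\,n^s\,\mathcal E(g)\le(n+N+2)\,n^sN\,e^{-2\gamma/\varepsilon}.$$
As $\gamma/\varepsilon\gtrsim K_s\log n$, this is less than $\frac1{4n}$ when $K_s$ is large. Hence $I'$ cannot meet both $I_-$ and $I_+$. It discards one of them entirely, so $\varrho\gtrsim a^d$, which is the claimed bound. ∎
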